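# When Two Hops Fit in One Period – Zero-Degeneracy Schedules for Harmonic Periodic Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A periodic message that crosses one switch is a chain of two tasks on dedicated resources. It has zero degeneracy when its start-to-end latency is at most its period. This paper asks whether zero degeneracy requires anything more than that each resource can be scheduled on its own. Suppose that periods and processing times belong to one harmonic set, every task is shorter than its period, and chains have at most two tasks. We prove that nothing more is required, on any number of resources, in each of three cases: the utilization is below 100%; the two tasks of each chain are equally long; or the undirected support graph is a forest. The last two cases allow 100% utilization. The schedule is built in polynomial time, which settles a two-resource problem left open by Grus, Hanen and Hanzálek. For two-task chains between two resources with at most two harmonic periods, existence also holds for arbitrary processing times, provided each chain's total processing time is at most its period. For chains of three unit tasks it fails, and deciding zero degeneracy is NP-complete.

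**Highlights**

- With harmonic data and utilization below 100%, feasible two-task chains admit zero degeneracy
- The guarantee extends to 100% for equal processing times and for forests
- Harmonic two-resource scattering is solvable in polynomial time
- Zero degeneracy is NP-complete for chains of three unit tasks

## 1. Introduction

### 1.1. Motivation

The smallest switched time-triggered network consists of end stations connected to one switch. Each message uses two links and is repeated on both without jitter. Its designer has two problems to solve. The frames of every link must be packed so that their repetitions never collide. The packings must then be coordinated so that every message is delivered within its period.

The first problem can be solved link by link, whereas the second couples the whole network. We ask whether the second problem can ever fail once the first has been solved.

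Random offsets between the links do not answer this question. A message with processing times $p_1,p_2$ and period $T\ge p_1+p_2$ is then late with probability $(p_1+p_2-1)/T$. Two nearly full links can therefore already have almost two late messages in expectation. We show that, with harmonic data, the packings can be rearranged so that no message is late. A single idle time unit per link and hyperperiod is enough, and often none is needed.

### 1.2. Related Work

Non-preemptive periodic scheduling on one resource is strongly NP-hard, even with harmonic periods [2, 3]. Korst, Aarts and Lenstra [3] gave a polynomial algorithm for the case where the processing times belong to the same harmonic set as the periods. Schedules with harmonic periods have been described by two-dimensional packings [4, 6] and by bin trees [5]. The recent paper [7] uses the packing view to minimize a periodic makespan on parallel resources.

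Degeneracy was introduced by Hladík, Minaeva and Hanzálek [8]. They proved that minimizing it is strongly NP-hard with unit tasks and a common period.

The closest work is that of Grus, Hanen and Hanzálek [1], who analyze two-task chains on two resources. With harmonic periods and processing times, they obtain degeneracy at most one for every chain. When all chains run in the same direction, which they call *scattering*, they obtain zero degeneracy for a single period using Johnson's rule [9]. They also prove strong NP-hardness for two periods and arbitrary processing times. They leave open the complexity of zero degeneracy for harmonic periods and processing times.

For two-task chains, zero degeneracy is an open-shop condition: the two tasks must never run together. With one period, the problem is thus a case of the cyclic open shop [11], related to the two-machine theorem of Gonzalez and Sahni [10]. Two contention points with one period and no buffering are studied in [12].

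Our preparatory lemmas use two known ideas: buddy allocation [13], and the fact that a dyadic tiling can be bisected horizontally or vertically [14]. The main new step is the simultaneous rearrangement of all resources in Section 3.1.

### 1.3. Outline and Contributions

Section 2 states the problem and represents each resource by a tree. Section 3 contains the existence and hardness results, Section 4 gives the algorithm, and Section 5 lists what remains open.

Assume that each resource is feasible on its own and each task is shorter than its period. The contributions are:

- Zero degeneracy in polynomial time for two-task chains with harmonic periods and processing times, if the utilization is below one, the processing times are equal within chains, or the undirected support graph is a forest (Theorem 1, Corollary 1).
- Zero degeneracy for two-task chains between two resources, with at most two harmonic periods and arbitrary processing times satisfying $p_1+p_2\le T$ (Theorem 2).
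- Degeneracy at most $n-2$ for chains of $n\ge2$ equally long tasks with harmonic data, and NP-completeness of zero degeneracy for $n=3$ (Properties 1 and 2).

## 2. Periodic Chains with Harmonic Data

### 2.1. Problem Description

We use the model of [1]. Chain $\mathcal C^k$ has period $T^k$ and $n^k$ tasks. Task $i$ has a positive integer processing time, or *length*, $p_i^k$ and a prescribed resource. Throughout, the periods are harmonic and $p_i^k<T^k$. The largest period is denoted by $\hat H$.

A schedule gives each task an integer start time $t_i^k$, after which the task repeats every $T^k$ time units. A resource runs at most one task at a time, and $t_{i+1}^k\ge t_i^k+p_i^k$. The utilization $U_m$ of resource $m$ is the sum of $p_i^k/T^k$ over its tasks.

**Definition 1 (Degeneracy).** The latency of chain $k$ is $S^k=t^k_{n^k}+p^k_{n^k}-t^k_1$, and its degeneracy is $D^k=\lceil S^k/T^k\rceil-1$. We write $D_{sum}=\sum_kD^k$ and $D_{\max}=\max_kD^k$.

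**Definition 2 (Footprint, core schedule).** A task of length $p$ and period $T$ started at time $\sigma$ has footprint
$$\{\sigma+i+lT \bmod \hat H:\ 0\le i<p,\ l\in\mathbb Z\}.$$
A *core schedule* of a resource gives its tasks start times, modulo their periods, with pairwise disjoint footprints. The resource is *packable* if it has a core schedule.

**Definition 3 (Partners).** Two tasks are *partners* if they form a two-task chain and lie on different resources. The *undirected support graph* is the simple graph that joins two resources when they host a pair of partners.

An instance is *harmonic* if, of any two numbers among its periods and processing times, one divides the other. For such instances, one can decide in polynomial time whether a resource is packable, and find a core schedule if it is [3].

### 2.2. Structural Properties

#### 2.2.1. Zero Degeneracy as Disjointness

Given core schedules, we postpone each task by as few whole periods as its predecessor allows, as in Algorithm 1 of [1].

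**Lemma 1.** *In the resulting schedule, a two-task chain has zero degeneracy if and only if the footprints of its tasks are disjoint. If $p_1+p_2\le T$, its degeneracy is at most one.*

*Proof.* Place the first task at time $0$. The second starts at a time $\delta\in[p_1,p_1+T)$, and $S=\delta+p_2$. If $S\le T$, the second task lies in $[p_1,T)$, so the footprints are disjoint. If $S>T$, the interval $[\delta,\delta+p_2)$ meets $[T,T+p_1)$. Finally, $S<T+p_1+p_2$. ∎

The direction of a two-task chain is therefore irrelevant, and chains confined to one resource need no attention. It remains to make partners disjoint.

#### 2.2.2. Digits and Aligned Schedules

Consider a harmonic instance. List $1$ and the distinct lengths and periods as
$$1=\lambda_0<\lambda_1<\dots<\lambda_L=\hat H,\qquad r_d=\lambda_d/\lambda_{d-1}\ge2 .$$
Each time modulo $\hat H$ has a unique expansion $\sum_{d=1}^L x_d\lambda_{d-1}$ with *digits* $0\le x_d<r_d$.

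**Definition 4 (Box, aligned task).** A *box with digit set $I$* is the set of times obtained by prescribing the digits $x_d$ for $d\in I$. A task $J$ with length $\lambda_i$ and period $\lambda_j$ has digit set $I(J)=\{i+1,\dots,j\}$. It is *aligned* if its start time is a multiple of its length.

The aligned footprints of $J$ are exactly the boxes with digit set $I(J)$. Two boxes are disjoint exactly when they differ in a digit that both prescribe. Partners have the same period, so the digit set of the longer one is contained in that of the shorter one.

Let $w_m=\lambda_{d_m}$ be the least period on resource $m$.

**Lemma 2.** *In a harmonic instance, a packable resource $m$ has a core schedule with all tasks aligned. All its tasks are shorter than $w_m$.*

*Proof.* Shift a core schedule so that a task of period $w_m$ starts at $0$. Every occurrence of every task then lies inside a *row* $[vw_m,(v+1)w_m)$ and is shorter than that row. We keep the rows of each task and choose new positions inside them, in nondecreasing order of period. When a task is treated, all its rows are in the same state, because the earlier periods divide its own.

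We keep the free time of each row partitioned into intervals with lengths among the $\lambda_j$, each starting at a multiple of its length. For each $\lambda_j<w_m$ there will be at most $r_{j+1}-1$ intervals of that length. Initially the row is one interval.

Consider a task of length $\lambda_i$. Its rows have at least $\lambda_i$ free time. The intervals shorter than $\lambda_i$ have total length at most
$$\sum_{j<i}(r_{j+1}-1)\lambda_j=\lambda_i-1 ,$$
so some interval is long enough. Take the earliest of the shortest such intervals, say of length $\lambda_h$, and put the task at its start. The remainder splits into $r_{j+1}-1$ intervals of each length $\lambda_j$ with $i\le j<h$. None of these lengths was present before, so the invariant is preserved. ∎

#### 2.2.3. Split Trees

**Definition 5 (Split tree).** A *split tree* of a resource is a rooted tree in which each node $y$ has a digit set $I(y)$, such that:

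- The root has the empty digit set.
- An inner node $y$ has a *split digit* $d\notin I(y)$ and $r_d$ children, each with digit set $I(y)\cup\{d\}$.
- Each task $J$ of the resource is a leaf with digit set $I(J)$. All other leaves are *idle*.

A *labeling* assigns, at every inner node, the values $0,\dots,r_d-1$ bijectively to the children.

The labels on the path to a node define its box. The boxes of the leaves partition time, so **every labeling gives an aligned core schedule**. There is no idle leaf exactly when $U_m=1$.

**Lemma 3.** *In a harmonic instance, a packable resource $m$ has a split tree whose root has split digit $d_m$.*

*Proof.* Take the schedule of Lemma 2. Every footprint prescribes digit $d_m$, so we first split time by this digit. We continue recursively with a box $B$ whose digit set $I$ is a nonempty interval, and such that every footprint is inside $B$ or disjoint from it.

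If $B$ contains no footprint, or equals one, it becomes a leaf. Otherwise, the digit set of each footprint in $B$ is an interval strictly containing $I$. It thus contains $\min I-1$ or $\max I+1$.

Suppose one footprint in $B$ lacks the first of these digits and another lacks the second. Their digit sets then intersect exactly in $I$, where they agree. The two footprints would overlap, which is impossible. Hence one of the two digits is prescribed by all footprints in $B$, and we split $B$ by it. ∎

## 3. Complexity Analysis

### 3.1. Chains of Length Two in Harmonic Instances

We make the longer of two partners responsible for avoiding the other. Formally, some tasks are declared *active*. Each active task $J$ has a *target* $g$, which is a non-active task on another resource with $I(J)\subseteq I(g)$.

**Definition 6 (Tight node).** A node of a split tree is *tight* if every leaf of its subtree is an active task. Otherwise it is *loose*.

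All ancestors of a loose node are loose. We will twice use the following fact.

> **(H)** Suppose each of $s$ items excludes at most one of $s$ labels, and no label is excluded by all items. Then the labels can be assigned bijectively while respecting the exclusions.

This follows from Hall's theorem. Every nonempty set of items admits at least $s-1$ labels, and the whole set admits all $s$.

#### 3.1.1. Labeling a Tight Subtree

A tight subtree has no free time. Even so, moving it away from one of its targets is enough to avoid all of them.

**Lemma 4.** *Let $y$ be a tight node that has been given a box $B$ with digit set $I(y)$. Suppose the targets of its tasks have fixed aligned footprints, and that one of the following holds:*

1. *one of these targets is not contained in $B$;*
2. *$y$ is an inner node and two of these targets differ in its split digit.*

*Then the subtree of $y$ can be labeled so that each of its tasks is disjoint from its target.*

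*Proof.* We use induction on the height of $y$. If $y$ is a leaf, its target prescribes all digits of $I(y)$. The target is not contained in $B$, so it is disjoint from $B$.

Otherwise, the values of the split digit divide $B$ into disjoint sub-boxes. Let a child exclude a value if the corresponding sub-box contains the targets of all tasks in the child's subtree. Each child has at least one task, so it excludes at most one value. A value excluded by all children would put all targets in one sub-box, contrary to either condition.

By (H), we can label the children while respecting the exclusions. Each child then satisfies condition 1, and induction applies. ∎

#### 3.1.2. Labeling All Resources Together

The difficulty is that moving a tight subtree also moves its siblings, which may contain targets of other resources. These dependencies can form cycles. The next lemma shows that such cycles are always consistent.

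**Lemma 5.** *If every root is loose, the split trees can be labeled so that every active task is disjoint from its target.*

*Proof.* We first reduce the problem to one inequality for each maximal tight subtree. We then label the loose children, and finally the tight ones.

*Step 1: the inequalities.* Let $z$ be a tight child of a loose node with split digit $d$. Choose a task $J$ in the subtree of $z$, with target $g$. We have
$$d\in I(z)\subseteq I(J)\subseteq I(g).$$
Hence exactly one ancestor of $g$ has split digit $d$. Let $\psi(z)$ be its child on the path to $g$. The node $\psi(z)$ is loose because $g$ is not active, and its label is digit $d$ of $g$.

It suffices to label the children of all loose nodes so that
$$\operatorname{label}(z)\ne\operatorname{label}(\psi(z))\quad\text{for every such } z. \tag{1}$$
Indeed, such labels fix the boxes of all targets and of all maximal tight nodes. By (1), each maximal tight node satisfies condition 1 of Lemma 4. Its subtree can then be labeled without moving any target.

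*Step 2: loose children.* For each loose node $y$ that has a tight child, choose one such child $z_y$. Draw an arc from $y$ to the parent of $\psi(z_y)$. This defines a digraph on the loose inner nodes of all trees. Its out-degrees are at most one, and both ends of an arc have the same split digit.

We give the loose children of each node distinct labels so that, whenever $z_y$ is defined,
$$\text{some loose child of } y \text{ has the label of } \psi(z_y). \tag{2}$$

The directed cycles are node-disjoint. For every $y$ on a cycle, give label $0$ to $\psi(z_y)$. Each node of the cycle thereby gets exactly one loose child with label $0$, so (2) holds on the cycle. Give the other loose children of these nodes distinct nonzero labels. At nodes with no outgoing arc, use arbitrary distinct labels.

Treat the remaining nodes in increasing order of their distance to a cycle or to a node with no outgoing arc. When $y$ is treated, $\psi(z_y)$ already has a label. Since $y$ is loose, it has a loose child. Give that child the same label, and give the other loose children distinct unused labels.

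*Step 3: tight children.* A loose node $y$ with $s\ge1$ tight children now has $s$ unused labels. Each tight child $z$ excludes at most one of them, namely the label of $\psi(z)$. By (2), the child $z_y$ excludes none. Fact (H) gives labels satisfying (1). ∎

#### 3.1.3. Dominant Resources and the Main Result

**Definition 7 (Dominant resource).** A resource $m$ is *dominant* if all of the following hold:

- $U_m=1$;
- every task on $m$ has a partner and is at least as long as that partner;
- at most one task on $m$ has the same length as its partner.

Aligned schedules do not always suffice for such a resource. Let all periods be $4$, and let resource 1 have two tasks of length $2$. Let their partners be unit tasks on resource 2, which also has a task of length $2$. In an aligned schedule both unit tasks lie in the same half of the period, so one of them meets its partner. Shifting resource 2 by one time unit makes a solution possible.

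**Theorem 1.** *Consider a harmonic instance whose chains have at most two tasks. Suppose no dominant resource lies on a cycle of the undirected support graph. Then a schedule with $D_{sum}=0$ exists if and only if every resource is packable, and it can be built in polynomial time.*

*Proof.* Packability is necessary. For sufficiency, by Lemma 1, we need core schedules in which all partners are disjoint. We also ensure that each core schedule is a shift of an aligned one. We use induction on the number of resources, keeping the $\lambda_d$ fixed. The running time is treated in Section 4.

*Case 1: no resource is dominant.* Of two partners with different lengths, make the longer one active. The pairs of equal length are the edges of a multigraph on the resources. Using Euler tours, orient it so that the in-degree and out-degree of each vertex differ by at most one. Make the task at the tail of each edge active. The target of an active task is its partner.

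A resource in at least two equal pairs now has a non-active task. A resource with a tight root would therefore be dominant. Thus all roots are loose, and Lemma 5 gives aligned schedules as required.

*Case 2: some resource $m$ is dominant.* Delete $m$ and its tasks, leaving their partners as one-task chains. This creates no cycle and no new dominant resource, so induction applies.

Since $m$ lies on no cycle, its neighbors belong to different components of the remaining graph. Shifting all schedules of one component by the same amount preserves their properties. We may thus assume that every neighbor of $m$ is aligned.

Declare the tasks of $m$ active, with their partners as targets. The root of $m$ is tight. Put $d=d_m$ and $\ell=\lambda_{d-1}$. By Lemma 2, the length of every target divides $\ell$. By condition 2 of Lemma 4, it suffices to make two targets differ in digit $d$ while keeping all targets aligned. Suppose they currently all agree in this digit.

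If $m$ has at least two neighbors, shift the component of one neighbor by $\ell$. Its targets stay aligned and their digit $d$ changes, as required.

If $m$ has one neighbor, the targets lie on one resource and are pairwise disjoint. There are at least two, because $U_m=1$ and each task is shorter than its period. Let $g$ be a target of period $w_m$, and let $h$ be a longest target other than $g$. The larger of their two lengths, say $q$, is the largest length of any target.

Since $g$ has period $w_m$, the footprints of $g$ and $h$ remain disjoint when reduced modulo $w_m$. They agree in digit $d$, so they become disjoint subintervals of one interval $[j\ell,(j+1)\ell)$. Take one of the two with length $q$, and let $z$ be its endpoint facing the other. Then $z$ is a multiple of $q$.

Shift the neighbor's component by $-z$. All targets remain aligned. Modulo $w_m$, one of $g,h$ now lies in $[0,\ell)$ and the other in $[w_m-\ell,w_m)$. They differ in digit $d$, which completes the induction. ∎

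**Corollary 1.** *Consider a harmonic instance with packable resources and chains of at most two tasks. A zero-degeneracy schedule exists and can be built in polynomial time in each of these cases:*

1. *$U_m<1$ for every resource $m$;*
2. *the tasks of each chain have equal processing times;*
3. *the undirected support graph is a forest.*

*Proof.* In case 1 no resource is dominant. The same holds in case 2, since a fully utilized resource has at least two tasks. In case 3 there is no cycle. ∎

Case 2 covers a single switch with equally fast links, up to 100% utilization. Case 3 covers two resources with chains in both directions. In particular, it answers the question of [1]: every feasible harmonic two-resource scattering instance has a zero-degeneracy schedule, and one can be found in polynomial time.

Outside the hypothesis of Theorem 1, we can still bound the number of late chains.

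**Corollary 2.** *Every harmonic instance with packable resources and chains of at most two tasks has a schedule with $D_{\max}\le1$ and $D_{sum}\le\kappa$, where $\kappa$ is the number of dominant resources lying on cycles.*

*Proof.* At each of these resources, cut one chain into two one-task chains. Theorem 1 then applies. When the cut chains are restored, each has degeneracy at most one by Lemma 1, since harmonic lengths are at most half of the period. ∎

### 3.2. Two Resources with Two Periods and Arbitrary Processing Times

In this setting, finding a zero-degeneracy schedule is strongly NP-hard [1, Property 3]. We show that all of the difficulty lies in packing the two resources separately.

**Theorem 2.** *Consider two resources and chains with one task on each, in either direction. Suppose there are at most two distinct periods, which are harmonic. A zero-degeneracy schedule exists if and only if both resources are packable and $p_1^k+p_2^k\le T^k$ for every chain.*

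*Proof.* Necessity is clear. For sufficiency, we first place the short-period tasks and then use the windows they leave. By Lemma 1, we may assume that each chain starts on resource 1.

Call a chain *short* if it has the least period $w$, and *long* if it has period $bw$, where $b\ge2$. There may be no long chains. Let $a_m$ be the total length of the short tasks on resource $m$, and put $f_m=w-a_m$.

Divide a core schedule of each resource into rows, as at the start of the proof of Lemma 2. The rows of resource 1 partition the long chains into groups $G_0,\dots,G_{b-1}$, each with load at most $f_1$ on that resource. Similarly, resource 2 gives groups $H_0,\dots,H_{b-1}$ with load at most $f_2$.

Run the short tasks consecutively, in a common order, from time $0$ on resource 1 and from time $o$ on resource 2. With indices modulo $b$, the free windows are
$$X_i=[iw+a_1,\,(i+1)w),\qquad Y_i=[iw+o+a_2,\,(i+1)w+o).$$
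We place $G_i$ in $X_i$ and $H_i$ in $Y_i$.

*Case 1: $a_1+a_2\ge w$.* We use a pivot argument like that of [1, Property 2]. Let $A_m(k)$ be the total length of the first $k$ short tasks on resource $m$. Set
$$o=\max\Big\{w-a_2,\ \max_l\big(A_1(l)-A_2(l-1)\big)\Big\}.$$
Then $w-a_2\le o\le a_1$, so resource 2 runs short tasks throughout every $X_i$. The tasks of each long chain are therefore disjoint.

Each short chain $k$ respects its precedence and has latency $o+A_2(k)-A_1(k-1)$. If $o=w-a_2$, this is at most $w$. Otherwise, for some $l$, it equals
$$A_1(l)-A_1(k-1)+A_2(k)-A_2(l-1).$$
This is at most $a_1$ if $k<l$, is at most $a_2$ if $k>l$, and equals $p_1^k+p_2^k$ if $k=l$. Each of these is at most $w$.

*Case 2: $c=w-a_1-a_2>0$.* Set $o=a_1+\theta$ for an integer $\theta\in[0,c]$. The short tasks of the two resources are then disjoint. Window $Y_i$ can meet only $X_i$ and $X_{i+1}$. The span from the start of $X_i$ to the end of $Y_i$ is $w+\theta$. The span from the start of $Y_i$ to the end of $X_{i+1}$ is $w+c-\theta$. Both are less than $bw$.

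Place the chains of $G_i\cap H_i$ at the start of $X_i$ and at the end of $Y_i$. Place those of $G_{i+1}\cap H_i$ at the start of $Y_i$ and at the end of $X_{i+1}$. All other tasks go in the middle of their windows. Define
$$\nu_{ij}=\sum_{k\in G_i\cap H_j}(p_1^k+p_2^k),\qquad e_{ij}=\max\{0,\nu_{ij}-w\}.$$
All partners are disjoint if $e_{ii}\le\theta$ and $e_{i+1,i}\le c-\theta$ for every $i$. It therefore suffices to number the groups so that
$$\max_i e_{ii}+\max_i e_{i+1,i}\le c. \tag{3}$$

Since $\nu_{ij}\le f_1+f_2=w+c$, every $e_{ij}$ is at most $c$. If some numbering makes all $e_{ii}$ zero, (3) holds.

Otherwise, Hall's theorem gives index sets $R,C$ with $|R|+|C|=b+1$ and $\nu_{ij}>w$ on $R\times C$. Summing these entries gives
$$|R||C|\,w<|R|f_1+|C|f_2\le(|R|+|C|)\,w .$$
Thus $|R|=1$ or $|C|=1$. We claim that any two entries of $\nu$ in distinct positions then sum to at most $2w+c$. Together with $e_{ij}\le c$, this implies (3) for any numbering.

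By symmetry, assume that $\nu_{i^*j}>w$ for some $i^*$ and all $j$. Let $\alpha_j$ be the load of $G_{i^*}\cap H_j$ on resource 1, so that $\sum_j\alpha_j\le w$. For $i\ne i^*$ we have $\nu_{ij}+\nu_{i^*j}\le f_1+f_2+\alpha_j$. Hence
$$\nu_{ij}<c+\alpha_j\quad(i\ne i^*),\qquad\text{while}\qquad \nu_{i^*j}\le w+\alpha_j .$$
Two entries in different rows and in different columns $j,j'$ thus sum to at most $w+c+\alpha_j+\alpha_{j'}\le 2w+c$. Two entries sharing a row or a column sum to at most $f_1+f_2+\max\{f_1,f_2\}\le2w+c$. This proves the claim. ∎

### 3.3. Longer Chains

Theorem 1 also gives a guarantee for longer chains on any support graph.

**Property 1.** *Consider a harmonic instance with packable resources and equal processing times within each chain. In polynomial time, one can build a schedule with $D^k\le n^k-2$ for every chain having $n^k\ge2$.*

*Proof.* Keep the first two tasks of each chain together, and treat all later tasks as one-task chains. No resource is dominant, so Case 1 of Theorem 1 gives aligned core schedules. The first two tasks of chain $k$ span at most $T^k$.

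Let $p$ be the common length of its tasks. Each later task starts after its predecessor by a multiple of $p$ that lies in $[p,p+T^k)$, hence by at most $T^k$. Thus $S^k\le(n^k-1)T^k$. ∎

For three tasks this gives $D_{\max}\le1$. The next property shows that zero cannot be guaranteed.

**Property 2.** *Deciding whether zero degeneracy is achievable is NP-complete, even when every chain has three unit tasks and period $3$, and every resource is packable.*

*Proof.* Core schedules serve as certificates. We reduce from 3-edge-colorability of cubic graphs, which is NP-complete [15]. Components equal to $K_4$ are 3-edge-colorable and can be removed. By Brooks' theorem, the remaining graph has a proper vertex coloring $\chi$ with colors $1,2,3$, computable in polynomial time [16].

Create a resource for each vertex and a chain for each edge $uv$. Task number $\chi(u)$ of this chain uses resource $u$, and task number $\chi(v)$ uses resource $v$. The remaining task uses a private resource. Each resource has at most three tasks, so it is packable.

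Zero degeneracy forces the tasks of each chain $e$ to start at consecutive times $t_e,t_e+1,t_e+2$. All tasks on a vertex resource have the same number within their chains. They are therefore disjoint exactly when the corresponding values $t_e$ differ modulo $3$. This is the condition for a proper 3-edge-coloring. ∎

Utilization below one does not restore the guarantee. Take the vertices of $K_4$ as chains and its edges as resources, again with unit tasks and period $3$. Let each chain visit its three edges in the order given by a proper 3-edge-coloring. The utilization is $2/3$, but zero degeneracy would require four distinct start times modulo $3$.

## 4. Solution Algorithm

The proof of Theorem 1 gives the following procedure.

**Algorithm 1: Zero-degeneracy schedule**

*Input:* an instance satisfying the hypotheses of Theorem 1.

1. Pack each resource with the algorithm of [3]. Report infeasibility if this fails.
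2. Align each packing and build its split tree (Lemmas 2 and 3).
3. While a dominant resource exists, remove it and push it on a stack.
4. Choose the active tasks of the remaining resources and label their trees (Lemma 5).
5. Restore the removed resources in reverse order. For each, shift the neighboring components as in Case 2 of Theorem 1, and label its tree (Lemma 4).
6. Postpone second tasks by whole periods to satisfy the precedences.

The hyperperiod is never enumerated. Let $N$ be the number of tasks, so that $L\le2N$.

In Lemma 2, free intervals of equal length are consecutive. A row is thus described by at most $L+1$ runs, which can be recomputed from the earlier tasks in that row.

The split trees have at most $NL$ inner nodes in total. We store at most one idle child of each node. This does not change which nodes are tight, and only leaves more unused labels in Step 3 of Lemma 5. The trees then have $O(NL)$ stored nodes.

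The remaining work consists of graph traversals, matchings of polynomial size and shifts of start times. The algorithm is therefore polynomial in the binary length of the input.

## 5. Conclusion

For two-task chains with harmonic periods and processing times, packing each resource is enough to deliver every message within its period whenever the utilization is below 100%. At 100%, it is still enough if processing times are equal within chains or the undirected support graph is a forest. With three tasks per chain, coordinating the resources becomes NP-complete even when packing them is trivial.

Two questions are not settled here. First, we do not know whether Theorem 1 holds when a dominant resource lies on a cycle. Corollary 2 loses at most one chain for each such resource. Second, we do not know whether Theorem 2 extends to three or more harmonic periods.

## List of Main Symbols

| Symbol | Description | Symbol | Description |
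|---|---|---|---|
| $T^k$ | period of chain $k$ | $n^k$ | number of tasks of chain $k$ |
| $p_i^k$ | processing time | $t_i^k$ | start time |
| $S^k$ | latency | $D^k$ | degeneracy |
| $U_m$ | utilization of resource $m$ | $w_m=\lambda_{d_m}$ | least period on resource $m$ |
| $\lambda_d$ | harmonic scale | $r_d$ | radix of digit $d$ |
| $I(\cdot)$ | digit set | $\hat H$ | hyperperiod |
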